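# Non-Classical States have No Optimal Measurement under Any Separating Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum measurement is optimal for an estimation problem if, after suitable data processing, it matches the risk of any other strategy at every value of the parameter. Salmon, Strelchuk and Arvidsson-Shukur proved that only commuting families of states have such a measurement, assuming least-squares loss, a convex parameter space and finite dimension. We remove all three restrictions and make the theorem quantitative. It suffices that the loss between two parameter values is finite and that no estimate is arbitrarily good for both. Every measurement then has an excess risk of at least a constant times the fourth power of a trace-norm measure of non-commutativity. The constant is independent of the dimension, the fourth power cannot be lowered, and neither condition on the loss can be dropped. We deduce that, for bounded separating losses and equicontinuous models on a compact parameter space, approximately optimal measurements exist exactly when the state is approximately classical. Finally, on many copies of a non-classical state, every measurement misses optimality by an exponentially large factor.

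## 1 Introduction

An experimenter often has to fix a measurement before knowing how the data will be analysed. Salmon, Strelchuk and Arvidsson-Shukur [1] asked when this can be done at no cost. They call a measurement optimal if every other measurement and estimator can be matched by it, uniformly in the unknown parameter. Classical states, which are diagonal in a fixed basis, have optimal measurements. The main theorem of [1] is the converse for least-squares loss on a convex subset of $\mathbb R^N$, in finite dimension. Its proof uses the anticommutator equation for Bayes measurements [2], which is special to quadratic loss. It gives no bound on how far from optimal a measurement must be, and [1] leaves open which states have approximately optimal measurements.

Several later results are related. Hiai, Mosonyi and Tomamichel [3, Section VII A] show that two states are classical if their measured and measured hockey-stick $f$-divergences are finite and equal for a strictly convex $f$. This gives the exact no-go statement for the 0–1 loss. Lahiry [4] studies measurements that can simulate all others in a given class, and so are optimal within that class for all losses at once. Wang et al. [5] and Salazar [6] characterise the optimisers of a single information quantity, a problem that also has solutions for non-commuting states. The stability estimate in [5] weakens as the states become singular. We know of no earlier no-go theorem for one arbitrary fixed loss, nor of a dimension-independent bound on the excess risk under least squares.

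In this paper we prove both. We keep from [1] the idea of testing a measurement against all priors on two parameter values, but we never solve for the Bayes measurement. Instead, we average the prior in two different ways and compare the two stationarity conditions that result. This gives a lower bound with the best possible exponent, and a list of the optimal measurements that does not depend on the loss. We then show that an approximately optimal measurement forces the state to be approximately classical, which answers the question of [1] for equicontinuous models. Lastly, we show that taking many copies makes the relative failure exponentially worse.

## 2 Technical Background

Let $\Theta$ be any set, and let $\rho(\theta)$, $\theta\in\Theta$, be density operators on a separable Hilbert space $\mathcal H$. The parametrised state is *classical* if $\rho(\theta)=\sum_ip_i(\theta)|i\rangle\langle i|$ in a fixed orthonormal basis. Density operators are compact, so this is equivalent to pairwise commutation. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

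Estimates lie in a measurable space $\mathcal A\supseteq\Theta$. A *loss* is a function $L:\mathcal A\times\Theta\to[0,\infty]$, measurable in its first argument, with $L(\theta,\theta)=0$. A *measurement* $M$ is a POVM on any measurable space. An estimator $\hat\theta_M$ maps outcomes to estimates, possibly at random. Its *risk* $R(\hat\theta_M,\theta)$ is its expected loss in the state $\rho(\theta)$.

Following [1], $M$ is *$\epsilon$-additively optimal* if for every measurement $F$ and estimator $\hat\theta_F$ there is an estimator $\hat\theta_M$ with
$$R(\hat\theta_M,\theta)\le R(\hat\theta_F,\theta)+\epsilon\qquad\text{for all }\theta\in\Theta .$$
It is *$\eta$-multiplicatively optimal* if the same holds with right-hand side $(1+\eta)R(\hat\theta_F,\theta)$. It is *optimal* if $\epsilon=0$ is possible. All our lower bounds also hold when estimators must be deterministic, as in [1]. Randomisation is used only in existence statements, where it replaces convexity of the loss.

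For two parameter values $\theta_0,\theta_1$, put
$$\delta=\inf_{z\in\mathcal A}\,[L(z,\theta_0)+L(z,\theta_1)],\qquad D=\max\{L(\theta_0,\theta_1),L(\theta_1,\theta_0)\}.$$
We say that $L$ *separates* $\theta_0$ and $\theta_1$ if $\delta>0$ and $D<\infty$, and we then write $\kappa=D/\delta\ge1$. The loss is *separating* if it separates every pair of distinct parameter values.

This is a mild condition. If $d$ is a metric on $\mathcal A$ and $\psi$ is finite, non-decreasing and zero only at $0$, then $L=\psi(d)$ is separating, because $\delta\ge\psi(d(\theta_0,\theta_1)/2)$. This covers least squares (where $\kappa\le2$), absolute and Huber losses, the 0–1 loss, the usual periodic losses for a phase, and infidelity. A Bregman divergence on an open convex set is also separating, in either order of its arguments. Indeed, it is continuous, positive off the diagonal, and non-decreasing as the estimate moves away from $\theta$ along a ray.

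## 3 Optimal Measurements

We measure the non-classicality of two states by
$$\nu(\rho,\sigma)=\inf_{0\le T\le\mathbb 1}\|\rho-T(\rho+\sigma)\|_1 .$$

**Lemma 3.1.** *We have $\|[\rho,\sigma]\|_1\le2\|\rho+\sigma\|\,\nu(\rho,\sigma)$. Moreover, $\nu(\rho,\sigma)=0$ if and only if $\rho$ and $\sigma$ commute.*

*Proof.* With $S=\rho+\sigma$ and $Z=\rho-TS$, one has $[\rho,\sigma]=Z^\dagger S-SZ$. This gives the inequality. If the states commute, take $T=\rho S^{-1}$ on the support of $S$. ∎

Our main result is the following.

**Theorem 3.1.** *For each $\kappa\ge1$ there is a constant $c_\kappa>0$, depending on nothing else, with the following property. Suppose $L$ separates $\theta_0$ and $\theta_1$, with constants $\delta$ and $\kappa$. If $\rho(\theta)$ has an $\epsilon$-additively optimal measurement, then*
$$\epsilon\ \ge\ c_\kappa\,\delta\;\nu\big(\rho(\theta_0),\rho(\theta_1)\big)^4 .$$
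*If it has an $\eta$-multiplicatively optimal measurement, then $\eta\ge c_\kappa\,\nu(\rho(\theta_0),\rho(\theta_1))^4$.*

The full proof is in Appendix B.

*Proof Sketch.* Dilate the measurement to a projective one, and let $X$ be the observable that records its log-likelihood ratio. For every prior on $\{\theta_0,\theta_1\}$, this $X$ almost minimises a Bayes risk over all observables. Changing the prior translates the functions of $X$ that appear in the risk, so averaging over priors smooths them.

Two suitable averages give two approximate linear equations for the matrix elements of the states between eigenvalues $x$ and $y$ of $X$. The determinant of this system is $(x-y)^2$ times a positive smooth function. Hence, on a bounded spectral window, the double commutators of the states with $X$ are $O(\epsilon^{1/2})$, and interpolation makes the single commutators $O(\epsilon^{1/4})$. A separate argument controls distant eigenvalues. We finish by summing over the windows. ∎

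For least squares on any $\Theta\subseteq\mathbb R^N$, Theorem 3.1 and Lemma 3.1 give an absolute constant $c>0$ such that
$$\epsilon\ \ge\ c\,\sup_{\theta,\theta'}\ |\theta-\theta'|^2\,\big\|[\rho(\theta),\rho(\theta')]\big\|_1^4 .$$
The case $\epsilon=0$ contains the main theorem of [1]. The proof also identifies every optimal measurement.

**Theorem 3.2.** *Let $L$ be separating. An optimal measurement exists if and only if $\rho(\theta)$ is classical. If $\rho(\theta)=\sum_ip_i(\theta)|i\rangle\langle i|$, then $M$ is optimal if and only if the outcome distributions $\langle i|M(\cdot)|i\rangle$ and $\langle j|M(\cdot)|j\rangle$ are mutually singular whenever the functions $p_i$ and $p_j$ are linearly independent.*

This is also proved in Appendix B. It shows that a measurement which is optimal for one separating loss is optimal for all of them.

We next ask whether these statements can be strengthened. The condition $\delta>0$ cannot be dropped, since an estimate with zero loss at both points makes every measurement optimal on $\{\theta_0,\theta_1\}$. Appendix D shows that the exponent and the condition $D<\infty$ are needed as well.

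**Proposition 3.1.**

*(i) Take least-squares loss on $\Theta=[-1,1]$ and, for $0<\tau\le\frac12$, the qubit state $\rho(\theta)=\frac12(\mathbb 1+\frac12\sigma_x+\tau\theta\sigma_z)$. Then $\nu(\rho(1),\rho(-1))\ge\tau/3$, and measuring $\sigma_z$ is $2\tau^4$-additively optimal.*

*(ii) Take $\Theta=\{0,\infty\}$, $\mathcal A=[0,\infty]$, $L(z,0)=z$ and $L(z,\infty)=1/z$, so that $\delta=2$ and $D=\infty$. Then every pair of full-rank states in finite dimension has an optimal measurement.*

## 4 Approximately Optimal Measurements

Let $\epsilon_*(\rho)$ be the infimum of the $\epsilon$ for which an $\epsilon$-additively optimal measurement exists. Let
$$\operatorname{dist}(\rho)=\inf_\sigma\,\sup_{\theta\in\Theta}\|\rho(\theta)-\sigma(\theta)\|_1 ,$$
where $\sigma$ runs over classical parametrised states on the same Hilbert space.

Replacing $\rho$ by $\sigma$ changes any risk at $\theta$ by at most $(\sup L)\|\rho(\theta)-\sigma(\theta)\|_1$. As observed in [1, Lemma 4.1], it follows that
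$$\epsilon_*(\rho)\le2(\sup L)\operatorname{dist}(\rho)\tag{1}$$
for bounded $L$. We prove a converse in Appendix C.

**Theorem 4.1.** *Suppose $L$ separates each pair among $\theta_1,\dots,\theta_k$, and every $\rho(\theta)$ is within $r$ of some $\rho(\theta_i)$ in trace norm. Then*
$$\operatorname{dist}(\rho)\le r+C\,\epsilon_*(\rho)^{1/20},$$
*where $C$ depends only on $L$ and $\theta_1,\dots,\theta_k$. It does not depend on the states or the dimension.*

**Corollary 4.1.** *Let $\Theta$ be a compact metric space, and let $L$ be bounded and separating. Let $\rho_n(\theta)$, $n\ge1$, be parametrised states on arbitrary Hilbert spaces, equicontinuous in $\theta$ for the trace norm. Then $\epsilon_*(\rho_n)\to0$ if and only if $\operatorname{dist}(\rho_n)\to0$.*

*Proof.* One direction is (1). For the other, fix $r>0$. By equicontinuity and compactness, one finite set $\theta_1,\dots,\theta_k$ satisfies the hypothesis of Theorem 4.1 for all $n$. Hence $\limsup_n\operatorname{dist}(\rho_n)\le r$. ∎

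Equicontinuity cannot be omitted, for the reason anticipated in [1]. Take $n$ copies of $\cos\theta|0\rangle+\sin\theta|1\rangle$, with $\theta\in[0,1]$ and least-squares loss. Counting outcomes in the computational basis gives a uniformly consistent estimator, so $\epsilon_*\to0$. For every $n$, however, two of the states have overlap $1/\sqrt2$. Their commutator has trace norm $1$, so $\operatorname{dist}\ge1/4$.

## 5 Measurements on Many Copies

In the last example the additive error vanishes only because the risk itself does. Multiplicative optimality behaves differently. For two states $\rho_0,\rho_1$, define
$$\mathsf f=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1,\qquad \mathsf g=\operatorname{Tr}\sqrt{\rho_0}\sqrt{\rho_1}.$$
We have $\mathsf g\le\mathsf f$. Equality holds exactly when $\sqrt{\rho_0}\sqrt{\rho_1}\ge0$, that is, when the states commute. Non-commuting states therefore have $0<\mathsf g<\mathsf f$.

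**Theorem 5.1.** *Suppose $L$ separates $\theta_0$ and $\theta_1$, and the states $\rho_j=\rho(\theta_j)$ do not commute. If $\rho(\theta)^{\otimes n}$ has an $\eta$-multiplicatively optimal measurement, collective or not, then*
$$1+\eta\ \ge\ \frac{(\mathsf f/\mathsf g)^n}{\kappa\,(1+n\log(1/\mathsf g))}.$$
*If $\Theta=\{\theta_0,\theta_1\}$ and both states are pure, then $1+\eta=4\kappa(\mathsf f/\mathsf g)^n$ is achievable.*

The proof, in Appendix E, integrates the Bayes risks over all priors. Under a separating loss there is thus no intermediate behaviour. Either the state is classical and $\eta=0$ is possible for every $n$, or $\eta$ must grow exponentially.

## 6 Conclusion

The absence of optimal measurements for non-classical states is not a feature of least squares. It holds for every separating loss, on any parameter space and in any separable Hilbert space, with a quartic lower bound on the excess risk. Approximate optimality and approximate classicality are equivalent for bounded separating losses and equicontinuous models on compact spaces.

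Three quantitative questions remain. The exponent $4$ is sharp for least squares, but may be smaller for particular non-smooth losses. We do not expect the exponent $1/20$ in Theorem 4.1 to be sharp. The exponential rate in Theorem 5.1 is exact for two pure states, and we do not know the exact rate for mixed ones.

## References

[1] W. Salmon, S. Strelchuk and D. R. M. Arvidsson-Shukur, "Only classical parameterised states have optimal measurements under least squares loss", Quantum 7, 998 (2023), arXiv:2205.14142.

[2] S. D. Personick, "Application of quantum estimation theory to analog communication over quantum channels", IEEE Trans. Inf. Theory 17, 240 (1971).

[3] F. Hiai, M. Mosonyi and M. Tomamichel, "Hockey stick $f$-divergences", arXiv:2607.08760 (2026).

[4] S. Lahiry, "Classical sufficiency in quantum statistical experiments", arXiv:2609.29348 (2026).

[5] J. Wang, Q. Wang, P. Hou and K. Chen, "Information-optimal quantum measurements: posterior algebra and the limits of orthogonal readout", arXiv:2609.27992 (2026).

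[6] D. S. P. Salazar, "Benign projective landscapes for measured quantum divergences", arXiv:2609.27767 (2026).

[7] M. D. Reid and R. C. Williamson, "Information, divergence and risk for binary experiments", J. Mach. Learn. Res. 12, 731 (2011).

[8] A. S. Holevo, "Statistical decision theory for quantum systems", J. Multivariate Anal. 3, 337 (1973).

[9] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations", Commun. Math. Phys. 16, 1 (1970).

[10] M. de la Salle, "Orthogonalization of positive operator valued measures", C. R. Math. 360, 549 (2022), arXiv:2103.14126.

[11] A. Connes, "Classification of injective factors", Ann. of Math. 104, 73 (1976).

[12] S. L. Braunstein and C. M. Caves, "Statistical distance and the geometry of quantum states", Phys. Rev. Lett. 72, 3439 (1994).

[13] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory", Open Syst. Inf. Dyn. 3, 345 (1995).

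[14] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations", Commun. Math. Phys. 405, 208 (2024).

[15] C. W. Helstrom, *Quantum Detection and Estimation Theory*, Academic Press (1976).

[16] A. Peres, "How to differentiate between non-orthogonal states", Phys. Lett. A 128, 19 (1988).

## A Bayesian estimation with two parameter values

Fix $\theta_0,\theta_1$ separated by $L$, and write $\rho_j=\rho(\theta_j)$. For $s,t\ge0$, let
$$\phi(s,t)=\inf_{z\in\mathcal A}\,[sL(z,\theta_0)+tL(z,\theta_1)],$$
with $0\cdot\infty=0$. The infimum can be restricted to those $z$ for which both losses are finite. So $\phi$ is concave, homogeneous of degree one and non-decreasing, and
$$\delta\min(s,t)\le\phi(s,t)\le D\min(s,t).\tag{2}$$
By concavity, $\phi$ is $D$-Lipschitz in each variable.

Let a measurement $F$ have outcome distributions $P_0,P_1$ in the states $\rho_0,\rho_1$. Put $\lambda=P_0+P_1$, let $p$ be a $[0,1]$-valued version of $dP_0/d\lambda$, and put $q=1-p$. Define
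$$r_F(s,t)=\int\phi(sp,tq)\,d\lambda .$$
The next lemma is an approximate form of [1, Lemma B.1].

**Lemma A.1.** *If $M$ is $\epsilon$-additively optimal, then*
$$r_M(s,t)\le r_F(s,t)+\epsilon(s+t)\tag{3}$$
*for all $s,t>0$ and all $F$ with finitely many outcomes. If $M$ is $\eta$-multiplicatively optimal, then $r_M\le(1+\eta)r_F$ for all such $F$, and (3) holds with $\epsilon=\eta D/2$.*

*Proof.* For any measurement, the definition of $\phi$ gives $sR(\hat\theta_F,\theta_0)+tR(\hat\theta_F,\theta_1)\ge r_F(s,t)$. If $F$ has finitely many outcomes, deterministic estimators come arbitrarily close to equality. Apply the definition of approximate optimality to these estimators. For the last claim, use $r_F(s,t)\le D\min(s,t)\le D(s+t)/2$. ∎

We describe the loss by the tangents of $\phi$ and their curvature measure, as is standard for binary experiments [7].

**Lemma A.2.** *Rescale $L$ so that $\delta=1$, and put $h=\log(4\kappa)$. There are monotone functions $a,b:\mathbb R\to[0,\kappa]$ and a positive measure $\mu$ with the following properties.*

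1. *$\phi(s,t)\le sa(x)+tb(x)$ for all $s,t\ge0$, with equality when $s=e^xt$.*
2. *For $x\le-h$, $a(x)\ge\frac34$ and $b(x)\le\frac14$. For $x\ge h$, $a(x)\le\frac14$ and $b(x)\ge\frac34$.*
3. *As Stieltjes measures, $da=-d\mu$ and $db=e^xd\mu$. Also $\mu(\mathbb R)\le\kappa$, $\int e^xd\mu\le\kappa$ and $\mu([-h,h])\ge\frac12$.*

*Proof.* Let $f=\phi(\cdot,1)$. Let $a(x)$ be the right derivative of $f$ at $e^x$, and put $b(x)=f(e^x)-e^xa(x)$. Then $a\ge0$ is non-increasing, and (1.) is the tangent-line inequality. It gives $b\ge0$ and $a+b\ge\phi(1,1)=1$.

By (2), $e^xa(x)+b(x)\le\kappa\min(e^x,1)$. Hence $a(x)\le\kappa\min(1,e^{-x})$ and $b(x)\le\kappa\min(1,e^x)$, which proves (2.).

Put $d\mu=-da$. The product rule gives $db=-e^xda$. The upper bounds in (3.) follow from $0\le a,b\le\kappa$, and the lower bound from $a(-h)-a(h)\ge\frac12$. ∎

## B Proofs of Theorems 3.1 and 3.2

Throughout this appendix, $C$ denotes positive constants depending only on $\kappa$. We use $\kappa$ only as an upper bound on $D/\delta$, so a constant valid for one $\kappa$ is valid for all smaller ones.

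For a Hermitian operator $X=\sum_xxE_x$ with finite spectrum and a function $k$ of two variables, write
$$k\circ S=\sum_{x,y}k(x,y)\,E_xSE_y .$$
Then $k\circ(k'\circ S)=(kk')\circ S$ and $(x-y)\circ S=[X,S]$. The divided difference of a function $g$ is $g^{[1]}(x,y)=\int_0^1g'(x+s(y-x))\,ds$.

We start with four standard estimates. The second is Landau's inequality, and the fourth is the Daleckii–Krein formula with a bound on the remainder.

**Lemma B.1.** *Let $S$ be trace class and $K$ be Hermitian with $\|K\|\le1$.*

*(i) If $\psi:\mathbb R\to\mathbb R$ satisfies $|\psi''|\le c$ and $\psi\ge\psi(0)-\epsilon$, then $|\psi'(0)|\le\sqrt{2c\epsilon}$.*

*(ii) $\|[X,S]\|_1^2\le4\|S\|_1\,\|[X,[X,S]]\|_1$.*

*(iii) If $S=WSW$ with $W=1_{[-\ell,\ell]}(X)$, then $\|k\circ S\|_1\le C_\ell\,\|k\|_{C^4([-\ell-1,\ell+1]^2)}\|S\|_1$, where $C_\ell$ depends only on $\ell$.*

*(iv) Suppose $g'(x)=\int G(\xi)e^{i\xi x}d\xi$ with $\int(1+|\xi|)|G|<\infty$. Then $\tau\mapsto g(X+\tau K)$ has derivative $g^{[1]}\circ K$ at $0$, and its second derivative has norm at most $\int|\xi||G|$ everywhere.*

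*Proof.* (i) Taylor's theorem gives $\tau\psi'(0)+c\tau^2/2\ge-\epsilon$ for all $\tau$. Optimise over $\tau$.

(ii) Taylor's theorem for $e^{i\tau X}Se^{-i\tau X}$ gives $\tau\|[X,S]\|_1\le2\|S\|_1+\frac{\tau^2}2\|[X,[X,S]]\|_1$. Optimise over $\tau>0$.

(iii) Multiply $k$ by a fixed smooth cutoff that equals $1$ on $[-\ell,\ell]^2$ and is supported inside the larger square. The product has Fourier transform $\hat k$ with $\int|\hat k|\le C_\ell\|k\|_{C^4}$. Now use $k\circ S=\iint\hat k(\xi,\xi')\,e^{i\xi X}Se^{i\xi'X}d\xi\,d\xi'$.

(iv) Write $g(x)=g(0)+\int G(\xi)(e^{i\xi x}-1)(i\xi)^{-1}d\xi$. Duhamel's formula gives the stated first derivative for each exponential, and the bound $\|\partial_\tau^2e^{i\xi(X+\tau K)}\|\le\xi^2$. Integrate over $\xi$. ∎

Now let $M$ satisfy (3), and let $\lambda,p,q$ refer to $M$. By Naimark's theorem, $M$ is the compression to $\mathcal H$ of a projection-valued measure $E$ on a space $\mathcal K\supseteq\mathcal H$. We extend the states by zero and work on $\mathcal K$.

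In Lemmas B.2–B.4 we assume $\delta=1$ and $0<\epsilon\le1$. Choose a measurable function $p'$ with finitely many values, all in $[\epsilon/2,1-\epsilon/2]$, such that $|p-p'|\le\epsilon$. Put $q'=1-p'$. Then $p\le3p'$ and $q\le3q'$.

Fix an integer $n$, put $\ell=1+5h$, and define
$$X=\int\Big(\log\frac{p'}{q'}-n\Big)dE,\qquad A=\frac{\rho_0}{1+e^n},\qquad B=\frac{e^n\rho_1}{1+e^n},$$
$$\Pi=1_{[0,1)}(X),\qquad W=1_{[-\ell,\ell]}(X).$$
Note that $\operatorname{Tr}(A+B)=1$. No constant below depends on $n$. For $c\in\mathbb R$ and a bounded Hermitian $Y$ on $\mathcal K$, let
$$H_c(Y)=\operatorname{Tr}[A\,a(Y-c)]+e^c\operatorname{Tr}[B\,b(Y-c)].$$

**Lemma B.2.** *For all $c$ and $Y$,*
$$H_c(X)\le H_c(Y)+6\kappa\epsilon(1+e^c).\tag{4}$$
*Moreover,*
$$\operatorname{Tr}[W(A+B)]\le Ce^{-|n|}.\tag{5}$$

*Proof.* Put $s=1/(1+e^n)$ and $t=e^{n+c}s$, so that $s+t\le1+e^c$. With $x=\log(sp'/tq')$,
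$$H_c(X)=\int[sp\,a(x)+tq\,b(x)]\,d\lambda .$$
The measure $\lambda$ has total mass $2$. So replacing $p,q$ by $p',q'$ changes this integral by at most $2\kappa\epsilon(s+t)$. By Lemma A.2, the result is $\int\phi(sp',tq')d\lambda$. The Lipschitz property of $\phi$ then gives
$$H_c(X)\le r_M(s,t)+4\kappa\epsilon(s+t).$$

Partition $\mathbb R$ into finitely many Borel sets on each of which $a(\cdot-c)$ and $b(\cdot-c)$ vary by at most $\epsilon$. Compress the corresponding spectral projections of $Y$ to $\mathcal H$, and call the resulting measurement $F$. The tangent inequality of Lemma A.2, applied at one point of each set, gives $r_F(s,t)\le H_c(Y)+\epsilon(s+t)$. Together with (3), this proves (4).

On the outcomes that define $W$, both $p'$ and $e^nq'$ are at most $e^{\ell}e^n/(1+e^n)$. Hence $\operatorname{Tr}[W(A+B)]\le12e^\ell e^n/(1+e^n)^2$, which proves (5). ∎

We first bound the matrix elements between distant eigenvalues. The starting point is an approximate form of Holevo's stationarity condition [8].

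**Lemma B.3.** $\|\Pi A(\mathbb 1-W)\|_1+\|\Pi B(\mathbb 1-W)\|_1\le C\sqrt\epsilon$.

*Proof.* Let $|c|\le\ell$, and let $K$ be Hermitian with $\|K\|\le1$. The function $\psi(\tau)=H_c(e^{i\tau K}Xe^{-i\tau K})$ satisfies $|\psi''|\le4\kappa(1+e^c)$. Its derivative at $0$ is $\operatorname{Tr}(KJ_c)$, where
$$J_c=i[a(X-c),A]+ie^c[b(X-c),B]$$
is Hermitian. By (4) and Lemma B.1(i), taking the supremum over $K$, we get $\|J_c\|_1\le C\sqrt\epsilon$.

Let $u\in\{1,-\ell\}$. Put $P_-=1_{(-\infty,u]}(X)$ and $P_+=1_{[u+5h,\infty)}(X)$, and set $A'=P_-AP_+$ and $B'=P_-BP_+$. For $c\in[u+h,u+4h]$, Lemma A.2 shows that $a(X-c)$ lies between $\frac34$ and $\kappa$ on the range of $P_-$, and between $0$ and $\frac14$ on the range of $P_+$. Therefore
$$\tfrac12\|A'\|_1\le\|a(X-c)A'-A'a(X-c)\|_1\le2\kappa\|A'\|_1 .$$
The same bounds hold for $b$ and $B'$, with the roles of the two sides exchanged. Since $\|P_-J_cP_+\|_1\le C\sqrt\epsilon$, it follows that
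$$\|A'\|_1\le4\kappa e^c\|B'\|_1+C\sqrt\epsilon,\qquad e^c\|B'\|_1\le4\kappa\|A'\|_1+C\sqrt\epsilon .$$
Use the first inequality at $c=u+h$ and the second at $c=u+4h$. As $16\kappa^2e^{-3h}\le\frac14$, we obtain $\|A'\|_1\le\frac14\|A'\|_1+C\sqrt\epsilon$. So both $\|A'\|_1$ and $\|B'\|_1$ are at most $C\sqrt\epsilon$.

The case $u=1$ bounds the blocks between $\Pi$ and $1_{(\ell,\infty)}(X)$. After taking adjoints, the case $u=-\ell$ bounds the blocks between $\Pi$ and $1_{(-\infty,-\ell)}(X)$. ∎

The next lemma treats nearby eigenvalues and is the main step.

**Lemma B.4.** $\|W(A-e^XB)W\|_1\le C\big(\sqrt\epsilon+\epsilon^{1/4}e^{-|n|/2}\big)$.

*Proof.* **Step 1: two averages over priors.** Fix a smooth, compactly supported $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$. Put $\Lambda=\max\{\ell+1+h,\ 32\kappa^2\|\zeta'\|_\infty\}$. For $j=0,1$, define
$$w_j(c)=e^{-jc}\zeta(c/\Lambda),\qquad a_j(x)=\int w_j(c)\,a(x-c)\,dc,\qquad b_j(x)=\int w_j(c)\,e^c\,b(x-c)\,dc .$$
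By Lemma A.2,
$$a_j'=-m_j,\qquad b_j'=e^xm_j,\qquad\text{where}\quad m_j(x)=e^{-jx}\int e^{ju}\,\zeta\Big(\frac{x-u}\Lambda\Big)d\mu(u).$$
Each of $a_j'$ and $b_j'$ is, up to sign, the convolution of a measure of mass at most $\kappa$ with a smooth, compactly supported function that depends only on $\kappa$. So their derivatives of any fixed order are bounded by $C$, and Lemma B.1(iv) applies to $a_j$ and $b_j$ with bound $C$.

Let $I=[-\ell-1,\ell+1]$. For $x\in I$, the integral in the formula for $m_j$ is at least $e^{-h}\mu([-h,h])\ge1/(8\kappa)$. Its derivative in $x$ is at most $\kappa\|\zeta'\|_\infty/\Lambda$ in modulus. Its logarithmic derivative is therefore at most $\frac14$ in modulus. It follows that $g=m_0/m_1$ satisfies $(\log g)'\ge\frac12$ on $I$, and so
$$m_0,\ m_1,\ g'\ \ge\ 1/C\qquad\text{on }I.\tag{6}$$

**Step 2: stationarity.** Integrate (4) against $w_j$. This shows that $X$ minimises
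$$Y\mapsto\operatorname{Tr}[A\,a_j(Y)]+\operatorname{Tr}[B\,b_j(Y)]$$
to within $C\epsilon$. Put $\alpha_j=-a_j^{[1]}$ and $\beta_j=b_j^{[1]}$. These kernels are real and symmetric. Hence the derivative along $Y=X+\tau K$ at $\tau=0$ is the trace of $K$ against the Hermitian operator $\beta_j\circ B-\alpha_j\circ A$. By Lemma B.1(i) and (iv), this operator has trace norm at most $C\sqrt\epsilon$. Writing $A_W=WAW$ and $B_W=WBW$, we get
$$G_j:=\beta_j\circ B_W-\alpha_j\circ A_W,\qquad\|G_j\|_1\le C\sqrt\epsilon\qquad(j=0,1).\tag{7}$$

**Step 3: the determinant.** For $x,y\in I$ and $s,s'\in[0,1]$, write $u=x+s(y-x)$ and $v=x+s'(y-x)$. Symmetrising in $s$ and $s'$ gives
$$\begin{aligned}\alpha_1\beta_0-\alpha_0\beta_1&=\iint m_1(u)m_0(v)\,(e^v-e^u)\,ds\,ds'\\&=\frac12\iint m_1(u)m_1(v)\,(g(v)-g(u))(e^v-e^u)\,ds\,ds'\\&=(x-y)^2\,\Gamma(x,y),\end{aligned}$$
where
$$\Gamma(x,y)=\frac12\iint(s-s')^2\,m_1(u)m_1(v)\,g^{[1]}(u,v)\exp^{[1]}(u,v)\,ds\,ds' .$$
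By (6), $\Gamma\ge1/C$ on $I^2$. Hence $\alpha_j/\Gamma$ and $\beta_j/\Gamma$ have $C^4(I^2)$ norm at most $C$. Eliminating in (7), we find
$$[X,[X,A_W]]=\frac{\beta_1}\Gamma\circ G_0-\frac{\beta_0}\Gamma\circ G_1,\qquad[X,[X,B_W]]=\frac{\alpha_1}\Gamma\circ G_0-\frac{\alpha_0}\Gamma\circ G_1 .$$
By Lemma B.1(iii), both double commutators have trace norm at most $C\sqrt\epsilon$. Lemma B.1(ii) and (5) now give
$$\|[X,A_W]\|_1+\|[X,B_W]\|_1\le C\epsilon^{1/4}e^{-|n|/2}.\tag{8}$$

**Step 4: conclusion.** By Taylor's formula,
$$\alpha_0(x,y)=m_0(x)+(x-y)k_1(x,y),\qquad\beta_0(x,y)=e^xm_0(x)+(x-y)k_2(x,y),$$
where $k_1$ and $k_2$ have $C^4(I^2)$ norm at most $C$. Thus
$$m_0(X)\,(e^XB_W-A_W)=G_0-k_2\circ[X,B_W]+k_1\circ[X,A_W].$$
The claim follows from (6), (7), (8) and Lemma B.1(iii). ∎

**Lemma B.5.** *Let $L$ separate $\theta_0$ and $\theta_1$, and let $M$ satisfy (3) for some $\epsilon\ge0$. For any Naimark dilation $E$ and any $[0,1]$-valued version of $p$, the operator $T=\int p\,dE$ satisfies*
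$$\|\rho_0-T(\rho_0+\rho_1)\|_1\le C(\epsilon/\delta)^{1/4}.$$

*Proof.* Rescale so that $\delta=1$. The left side is at most $2$, and (3) remains true when $\epsilon$ is increased. So it suffices to treat $0<\epsilon\le1$.

Let $T'=\int p'dE$ and $Z=\rho_0-T'(\rho_0+\rho_1)$. Replacing $T$ by $T'$ changes the left side by at most $2\epsilon$. Write $\Pi_n$ for the projection $\Pi$ belonging to $n$, so that $\sum_{n\in\mathbb Z}\Pi_n=\mathbb 1$. For each $n$, with the corresponding $X,A,B$,
$$\Pi_nZ=\frac{1+e^n}{1+e^{X+n}}\;\Pi_n(A-e^XB).$$
The first factor has norm at most $1$ on the range of $\Pi_n$. Lemmas B.3 and B.4 therefore give
$$\|\Pi_nZ\|_1\le C\big(\sqrt\epsilon+\epsilon^{1/4}e^{-|n|/2}\big).$$
By Cauchy–Schwarz, $\|\Pi_nA\|_1\le(\operatorname{Tr}\Pi_nA)^{1/2}$, and likewise for $B$. So (5) also gives $\|\Pi_nZ\|_1\le Ce^{-|n|/2}$.

Since $\min(\sqrt\epsilon,e^{-|n|/2})\le\epsilon^{1/4}e^{-|n|/4}$, the two bounds imply $\|\Pi_nZ\|_1\le C\epsilon^{1/4}e^{-|n|/4}$. Sum over $n$. ∎

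*Proof of Theorem 3.1.* By Lemma A.1, an $\epsilon$-additively optimal measurement satisfies (3). Compress the estimate of Lemma B.5 to $\mathcal H$. The compression of $T$ lies between $0$ and $\mathbb 1$, so $\nu(\rho_0,\rho_1)\le C(\epsilon/\delta)^{1/4}$. In the multiplicative case the same argument applies with $\epsilon/\delta=\eta\kappa/2$. ∎

*Proof of Theorem 3.2.* Let $M$ be optimal. By Theorem 3.1 and Lemma 3.1 the states commute, so $\rho(\theta)=\sum_ip_i(\theta)|i\rangle\langle i|$. Discard the indices with $p_i\equiv0$.

Suppose $p_i$ and $p_j$ are linearly independent. Choose $\theta_0,\theta_1$ with $p_i(\theta_0)p_j(\theta_1)\ne p_i(\theta_1)p_j(\theta_0)$. Then the numbers $t_l=p_l(\theta_0)/(p_l(\theta_0)+p_l(\theta_1))$, for $l=i,j$, are well defined and distinct. Lemma B.5 with $\epsilon=0$ gives $\rho_0=T(\rho_0+\rho_1)$, so $T|l\rangle=t_l|l\rangle$. This means that $\langle l|M(\cdot)|l\rangle$ is concentrated on $\{p=t_l\}$. The two distributions are therefore mutually singular.

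Conversely, suppose the state is classical and $M$ has the stated property. Group the indices into classes of proportional functions $p_i$. There are countably many indices, so a measurable function of the outcome of $M$ recovers the class of $i$ almost surely in each state $|i\rangle$. Within a class, the conditional distribution of the index does not depend on $\theta$. From the outcome of $M$ we can therefore draw an index $j$ with distribution $p_j(\theta)$.

Given $(F,\hat\theta_F)$, draw an outcome from $\langle j|F(\cdot)|j\rangle$ and apply $\hat\theta_F$. This estimator has the same risk as $\hat\theta_F$, so $M$ is optimal. The measurement $\{|i\rangle\langle i|\}$ has the stated property, which proves existence. ∎

## C Approximately Optimal Implies Approximately Classical

We use two published results.

* **Powers–Størmer inequality [9].** For positive trace-class $A,B$, we have $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$.
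* **Orthogonalisation [10, Theorem 1.2].** Let $\omega$ be a state and $\{N_u\}$ a finite POVM on $\mathcal H$, with $\sum_u\operatorname{Tr}\omega N_u^2>1-\beta$. Then there is a projective measurement $\{Q_u\}$ on $\mathcal H$ with $\sum_u\operatorname{Tr}\omega(N_u-Q_u)^2<9\beta$.

The random grid in Step 2 is a variant of Connes' averaging over spectral projections [11].

*Proof of Theorem 4.1.* Let $M$ be $\epsilon$-additively optimal, with $\epsilon>0$ and Naimark dilation $E$. Write $\rho_i=\rho(\theta_i)$. We will find commuting states $\sigma_1,\dots,\sigma_k$ on $\mathcal H$ with $\|\rho_i-\sigma_i\|_1\le C\epsilon^{1/20}$. This suffices: assign to each $\theta$ a state $\sigma_i$ for which $\|\rho(\theta)-\rho_i\|_1\le r$, and let $\epsilon$ decrease to $\epsilon_*(\rho)$.

Let $\gamma=C_1\epsilon^{1/4}$ bound the right side of Lemma B.5 for all pairs $\theta_i,\theta_j$. We may assume $\gamma\le1$, since otherwise the claim is trivial. Below, $O(\cdot)$ hides absolute constants only.

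**Step 1: commuting posterior operators.** Let $f_i$ be the density of the $i$th outcome distribution with respect to the sum of all $k$ of them. Choose versions with $f_i\ge0$ and $\sum_if_i=1$, and put $T_i=\int f_i\,dE$.

Apply Lemma B.5 to the pair $i,j$, with $p=f_i/(f_i+f_j)$ and $0/0=\frac12$. Multiplying on the left by the contraction $T_i+T_j$ gives $\|T_j\rho_i-T_i\rho_j\|_1\le\gamma$. Put $\omega=\frac1k\sum_j\rho_j$. Summing over $j$, and then taking adjoints, we obtain
$$\|\rho_i-kT_i\omega\|_1\le k\gamma,\qquad\|[T_i,\omega]\|_1\le2\gamma.\tag{9}$$

**Step 2: discretisation.** Let $\xi=\sqrt\omega$, a unit vector in the Hilbert–Schmidt space of $\mathcal K$. Left and right multiplication by $T_1,\dots,T_k$ are commuting Hermitian operators on that space. Let $(x,y)\in[0,1]^k\times[0,1]^k$ have their joint spectral distribution in the vector $\xi$. For $t\ge0$, the Powers–Størmer inequality and (9) give
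$$2\,\mathbb E\,[1-\cos t(x_i-y_i)]=\|e^{itT_i}\xi e^{-itT_i}-\xi\|_2^2\le2\gamma t .$$

Put $w=\gamma^{1/5}$ and average over $t\in[0,1/w]$. Using $1-\frac{\sin z}z\ge\frac17\min(1,z^2)$ and Cauchy–Schwarz, we get
$$\mathbb E\min(1,|x_i-y_i|/w)\le\sqrt{7\gamma/2w}<2\gamma^{2/5}.$$
A uniformly shifted cubic grid of side $w$ thus puts $x$ and $y$ in different cells with probability less than $\beta:=2k\gamma^{2/5}$. Fix a shift with this property. Let $\Pi_u$ be the joint spectral projections of $(T_1,\dots,T_k)$ for the finitely many cells $u$ that meet $[0,1]^k$. Then
$$\sum_u\|\Pi_u\xi\Pi_u\|_2^2>1-\beta,\qquad\text{equivalently}\qquad\sum_u\|[\Pi_u,\xi]\|_2^2<2\beta.\tag{10}$$

**Step 3: returning to $\mathcal H$.** Let $P$ be the projection onto $\mathcal H$, and put $N_u=P\Pi_uP$. By Cauchy–Schwarz,
$$\operatorname{Tr}\omega N_u^2\ge\operatorname{Tr}N_u\xi N_u\xi=\|\Pi_u\xi\Pi_u\|_2^2 .$$
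Orthogonalisation gives a projective measurement $\{Q_u\}$ on $\mathcal H$ with $\sum_u\|(N_u-Q_u)\xi\|_2^2<9\beta$. We have the identities
$$\Pi_u\xi-\xi Q_u=[\Pi_u,\xi]P+\xi(N_u-Q_u),\qquad[Q_u,\xi]=(Q_u-N_u)\xi+P(\Pi_u\xi-\xi Q_u).$$
Put $S=\sum_uQ_u\xi Q_u$. These identities and (10) give
$$\sum_{u\ne v}\|\Pi_u\xi Q_v\|_2^2=\tfrac12\sum_u\|\Pi_u\xi-\xi Q_u\|_2^2=O(\beta),$$
$$\|\xi-S\|_2^2=\tfrac12\sum_u\|[Q_u,\xi]\|_2^2=O(\beta).$$

**Step 4: the commuting states.** Pick a point $z^u\in[0,1]^k$ in each cell, and put $\hat T_i=\sum_uz_i^uQ_u$. The operators $\Pi_u\xi Q_v$ are Hilbert–Schmidt orthogonal and sum to $\xi$. Hence
$$\|T_i\xi-\xi\hat T_i\|_2\le w+\Big\|\sum_{u\ne v}(z_i^u-z_i^v)\,\Pi_u\xi Q_v\Big\|_2\le w+O(\sqrt\beta).$$

The operators $kS\hat T_iS$ are positive. They commute with one another, because $S$ commutes with every $Q_u$. By (9) and Hölder's inequality,
$$\|\rho_i-kS\hat T_iS\|_1\le k\big(\gamma+\|T_i\xi-\xi\hat T_i\|_2+2\|\xi-S\|_2\big)=O(k^{3/2}\gamma^{1/5}).$$
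If this bound is less than $1$, normalise the operators, which at most doubles the error. Otherwise take all the $\sigma_i$ equal to $\rho_1$. In both cases the error is $O(k^{3/2}\gamma^{1/5})\le C\epsilon^{1/20}$. ∎

## D Proof of Proposition 3.1

*Proof of (i).* We have $[\rho(1),\rho(-1)]=\frac{i\tau}2\sigma_y$ and $\|\rho(1)+\rho(-1)\|=\frac32$. So Lemma 3.1 gives $\nu\ge\tau/3$.

Take any prior on $[-1,1]$, with mean $\bar\theta$ and variance $v\le1$. The outcome density of any measurement $F$ is affine in $\theta$, say $p_\theta=p_{\bar\theta}+(\theta-\bar\theta)\dot p$. The posterior mean is then $\bar\theta+v\dot p/p_{\bar\theta}$. So the least Bayes risk attainable with $F$ is $v-v^2I_F$, where $I_F$ is the Fisher information of $F$ at $\bar\theta$.

Put $z=\tau\bar\theta$. The Fisher information is at most the quantum Fisher information [12], which here gives
$$I_F\le\tau^2+\frac{\tau^2z^2}{3/4-z^2}\le\tau^2+2\tau^4 .$$
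The measurement $M$ of $\sigma_z$ has $I_M=\tau^2/(1-z^2)\ge\tau^2$. For every prior, $M$ is therefore within $2\tau^4$ of the best Bayes risk.

Fix $(F,\hat\theta_F)$. The deterministic estimators for $M$ with values in $[-1,1]$ form the compact convex set $[-1,1]^2$. On this set the risk at each $\theta$ is continuous and convex. By the minimax theorem, for every finite set of parameter values, some such estimator satisfies $R(\hat\theta_M,\theta)\le R(\hat\theta_F,\theta)+2\tau^4$ on that set. By compactness, one estimator does so on all of $\Theta$. ∎

*Proof of (ii).* Let $\mathsf f>0$ be the fidelity of the two states, as in Section 5. Fuchs and Caves [13] show that every measurement satisfies
$$\int\sqrt{pq}\,d\lambda\ge\mathsf f,\tag{11}$$
and that in finite dimension some basis measurement $M$ attains equality. (For general outcome spaces, (11) follows from the finite case by taking finite partitions.)

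Let $p_i,q_i>0$ be the outcome probabilities of $M$ at $\theta=0$ and $\theta=\infty$. For $c\in[0,\infty]$, the estimator $i\mapsto c\sqrt{q_i/p_i}$ has risks $(c\mathsf f,\ \mathsf f/c)$.

Let a competing strategy have risks $(R_0,R_\infty)$. If one of them is infinite, it is matched by $c=0$ or $c=\infty$. Otherwise its estimate lies in $(0,\infty)$ almost surely, because full-rank states give equivalent outcome distributions. Cauchy–Schwarz and (11) then give $R_0R_\infty\ge\mathsf f^2$. So the strategy is matched by $c=R_0/\mathsf f$. ∎

## E Proof of Theorem 5.1

Both $\mathsf f$ and $\mathsf g$ are multiplicative under tensor products, so it suffices to treat $n=1$. We integrate testing errors over priors, as in the integral representations of Rényi divergences in [14].

Let $M$ be $\eta$-multiplicatively optimal, and let $\lambda,p,q$ refer to $M$. Apply Lemma A.1 with $F$ the Helstrom measurement [15] for the weights $s,t$. By (2),
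$$\int\min(sp,tq)\,d\lambda\le\kappa(1+\eta)\,\frac{s+t-\|s\rho_0-t\rho_1\|_1}2\le\kappa(1+\eta)\min\{s,\ t,\ \sqrt{st}\,\mathsf g\}.$$
The last step uses $\|s\rho_0-t\rho_1\|_1\ge|s-t|$ and the Powers–Størmer inequality.

Set $s=e^u$ and $t=e^{-u}$, and integrate over $u\in\mathbb R$. We have
$$\int\min(e^up,e^{-u}q)\,du=2\sqrt{pq},\qquad\int\min(e^{-|u|},\mathsf g)\,du=2\mathsf g\,(1+\log(1/\mathsf g)).$$
With (11), this gives $\mathsf f\le\kappa(1+\eta)\,\mathsf g\,(1+\log(1/\mathsf g))$, which is the lower bound.

Now let $\Theta=\{\theta_0,\theta_1\}$ and let both states be pure, so that $\mathsf g=\mathsf f^2$. Let $M$ be the unambiguous discrimination measurement [16]. It identifies the state without error, except for an inconclusive outcome that has probability $\mathsf f$ in either state.

Consider any competing strategy, with its own $\lambda,p,q$. By (2), Cauchy–Schwarz and (11), the sum of its two risks is at least
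$$\delta\int\min(p,q)\,d\lambda\ \ge\ \frac\delta2\Big(\int\sqrt{pq}\,d\lambda\Big)^2\ \ge\ \frac{\delta\,\mathsf f^2}2 .$$
So one of the risks, say the one at $\theta_0$, is at least $\delta\mathsf f^2/4$. Use $M$, and guess $\theta_1$ on the inconclusive outcome. The risk is then $0$ at $\theta_1$ and at most $D\mathsf f$ at $\theta_0$. These are within a factor $4\kappa/\mathsf f=4\kappa\,\mathsf f/\mathsf g$ of the competitor's risks. ∎
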